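# Exact contraction rates for rescaled Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the rate of posterior contraction in density estimation with a rescaled smooth stationary Gaussian process prior. The rate is an explicit function of the spectral density and the scaling factor, and the upper and lower bounds agree up to constants, for every Hölder smoothness and every dimension. This yields a necessary and sufficient condition on the process for rescaling to achieve the minimax rate without logarithmic loss. Under the assumptions of Van der Vaart and Van Zanten we halve the exponent of their logarithmic factor and show that no further reduction is possible. We also show that rescaled $k$-fold integrated Brownian motion can be minimax up to smoothness $k+3/2$, and not beyond.

## 1. Introduction

A common way to construct a prior on the probability densities on $T=[0,1]^d$ is to substitute a Gaussian process for $w$ in

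$$p_w=\frac{e^w}{\int_T e^{w}}.$$

The behaviour of the posterior then depends strongly on the length scale of the process. Van der Vaart and Van Zanten [13] studied this for $d=1$ and the rescaled process $x\mapsto W_{x/c_n}$, assuming that the logarithm of the true density is $\alpha$-smooth. Their Theorem 3.1 concerns stationary $W$ whose spectral measure has an exponential moment. It gives the contraction rate $c_n^\alpha\vee(\log n)/\sqrt{nc_n}$, and hence $(\log^2n/n)^{\alpha/(2\alpha+1)}$ for the best $c_n$. Their Theorem 3.2 gives the minimax rate $n^{-\alpha/(2\alpha+1)}$ for rescaled $k$-fold integrated Brownian motion if $\alpha\le k+1$, the smoothness of its reproducing kernel Hilbert space (RKHS). In this paper we obtain the sharp form of both theorems.

Let $W$ be stationary with spectral density $f$. For $j\ge0$ let $f_j$ be the infimum of $f$ over the shell $A_j=\{2^j\le|\lambda|\le2^{j+1}\}$, and put

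$$v(t)=\int\frac{tf(\lambda)}{1+tf(\lambda)}\,d\lambda,\qquad \beta_j(t)=\frac{2^{-j\alpha}}{1+tf_j},\qquad b_\alpha(t)=\begin{cases}\big(\sum_j\beta_j(t)^2\big)^{1/2},&\alpha\notin\mathbb N,\\ \sup_j\beta_j(t),&\alpha\in\mathbb N.\end{cases}$$

Our main result, Theorem 3.5, holds for regular $f$ and scalings in a polynomial range. It states that the contraction rate over an $\alpha$-Hölder ball is, up to constants from above and below,

$$c_n^\alpha\, b_\alpha(t_n)+\sqrt{v(t_n)/t_n},\qquad t_n=(2\pi c_n)^dn.\tag{1.1}$$

Scalings outside this range lose a power of $n$. From (1.1) we deduce that rescaling can achieve the minimax rate $n^{-\alpha/(2\alpha+d)}$ for every $\alpha$ if and only if, for every $\gamma>0$, there is a constant $C_\gamma$ with

$$\operatorname{vol}\{f\ge f(\lambda)/s\}\le C_\gamma s^\gamma|\lambda|^d,\qquad s\ge1,\ |\lambda|\ge1\tag{1.2}$$

(Theorem 3.6). The Gaussian and Laplace spectral densities, which are the two examples in [13], satisfy (1.2).

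The logarithm cannot be removed for all processes considered in [13]. Under the assumptions of that paper we obtain the rate $(\log^dn/n)^{\alpha/(2\alpha+d)}$, and we exhibit a process for which no scaling does better (Theorem 3.7). For integrated Brownian motion, the smoothness of the RKHS turns out not to be the limit: the minimax rate is attainable precisely when $\alpha\le k+3/2$ (Theorem 3.8). All our results concern density estimation with deterministic scalings, and the lower bounds are worst-case bounds over Hölder balls.

The results of [13] were extended to dimension $d$ and random scalings in [16], where the best rate obtained is $(\log^{1+d}n/n)^{\alpha/(2\alpha+d)}$. Castillo, Kerkyacharian and Picard [3] obtained $(\log n/n)^{\alpha/(2\alpha+d)}$ for randomly rescaled heat kernel priors, with a matching lower bound for those hierarchical priors. Rates without logarithms are known for rescaled processes of finite smoothness, such as the Matérn process, in a bounded range of $\alpha$ ([5], [12]), and for series priors of matching smoothness (e.g. [4]). Lin and Reimherr [7] study minimax rates for frequentist regression estimators based on the Gaussian kernel.

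The upper bounds in [13] come from the concentration function of [14], as do the lower bounds of Castillo [2]. For very smooth processes this function is too large by a logarithmic factor, so we work with the effective dimension of the prior instead. Spokoiny and Panov [11] and Spokoiny [10] bound posterior concentration in terms of effective dimension, using a quadratic expansion of the likelihood. Most results of [11] require this dimension to be $o(n^{1/3})$. We use a dilation argument, of the type that underlies the concentration of information for log-concave densities (cf. [1]), and this covers all $\alpha>0$.

Our treatment of the bias adapts source conditions from regularization theory and the equivalent kernel method of Silverman [9]. That rescaling can reach beyond the RKHS is known in the Gaussian sequence model [6]. The threshold $k+3/2$ comes from the boundary effect found by Rice and Rosenblatt [8] for smoothing splines in regression.

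Section 2 contains the estimates on the prior processes. Section 3 gives two general bounds for posteriors, followed by the main theorems.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constants independent of $n$. The symbol $O(n^{-\infty})$ means $O(n^{-l})$ for every $l$. The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $T$, and $h(p,q)=\|\sqrt p-\sqrt q\|_2$. As in [13], functions in $C^\alpha$ have derivatives of order $\lceil\alpha\rceil-1$ that are Hölder continuous of order $\alpha-\lceil\alpha\rceil+1$. We set $\hat g(\lambda)=\int e^{-i\lambda\cdot x}g(x)\,dx$, and $q(cD)$ is the operator that multiplies $\hat g(\lambda)$ by $q(c\lambda)$. The dependence of scalings, processes and densities on $n$ is often suppressed. All asymptotic statements also hold along subsequences, with the same proofs.

## 2. Prior processes

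Let $W$ be a centered Gaussian element of $C(T)$ with RKHS $\mathbb H$ and covariance operator $Ku(x)=\int_T\mathbb E(W_xW_y)u(y)\,dy$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the positive eigenvalues of $K$, with orthonormal eigenfunctions $e_j$. We recall (see [15]) that $\langle Ku,g\rangle_{\mathbb H}=\langle u,g\rangle$ for $g\in\mathbb H$, and that the functions $\sqrt{\kappa_j}e_j$ form an orthonormal basis of $\mathbb H$. Moreover, $W=\sum\sqrt{\kappa_j}Z_je_j$ for independent standard normal $Z_j$, with uniform convergence almost surely.

Define

$$s_j=\frac{\kappa_j}{1+n\kappa_j},\qquad\sigma^2(x)=\sum_js_je_j(x)^2,\qquad\tau^2=\sum_js_j=\int_T\sigma^2 .$$

The number $n\tau^2$ is the *effective dimension*. By the Cauchy–Schwarz inequality,

$$\sigma(x)=\sup\{g(x):\|g\|_{\mathbb H}^2+n\|g\|_2^2\le1\}.\tag{2.1}$$

Because $p_w$ is unaffected by adding a constant to $w$, we also use

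$$\mathbb B=\{g-y:\ g\in\mathbb H,\ y\in\mathbb R,\ \|g\|_{\mathbb H}\le1,\ n\|g-y\|_2^2\le1\},\qquad\omega=\sup_{g\in\mathbb B}\|g\|_\infty .$$

Clearly $\tau\le\|\sigma\|_\infty\le\omega$. Our general upper bound requires that, for some $\eta>0$ and all large $n$,

$$\omega\le n^{-\eta},\qquad|g(x)-g(x')|\le n^{1/\eta}|x-x'|^{1/2}\quad(g\in\mathbb B,\ x,x'\in T).\tag{2.2}$$

We call $(g_0,u)$ an *admissible pair* if $g_0\in\mathbb H$ and $u$ is a bounded function on $T$ with $\int_Tu=0$. Its *center* is

$$w^*=g_0+nKu.$$

We shall see that the posterior concentrates around $p_{w^*}$ if $u$ is close to $p_0-p_{w^*}$, where $p_0$ is the true density. Only the RKHS norm of $g_0$ enters the bound. In this section we estimate $\tau$ and construct suitable pairs.

### 2.1. Smooth stationary processes

Let $f$ be an even, nonnegative function on $\mathbb R^d$ with $\int f>0$ and $\int(1+|\lambda|)^lf(\lambda)\,d\lambda<\infty$ for all $l$. We consider the continuous centered Gaussian process $W^c=(W_{x/c}:x\in T)$, where

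$$\mathbb EW_xW_y=\int e^{i\lambda\cdot(x-y)}f(\lambda)\,d\lambda .$$

The objects $\mathbb H,K,\tau,\omega$ now refer to $W^c$, and $t=(2\pi c)^dn$.

By Lemma 4.1 of [16], $\mathbb H$ consists of the real functions of the form

$$g(x)=\int e^{i\lambda\cdot x/c}\phi(\lambda)f(\lambda)\,d\lambda,\tag{2.3}$$

and $\|g\|_{\mathbb H}^2$ is the minimum of $\int|\phi|^2f$ over such representations. Write $\|D^lg\|_\infty$ for the largest uniform norm of a partial derivative of order $l$. It follows that

$$\|D^lg\|_\infty\le C_lc^{-l}\|g\|_{\mathbb H},\qquad\|g\|_{\mathbb H}^2\le c^{-d}\int\frac{|\hat g(\lambda)|^2}{f(c\lambda)}\,d\lambda,\tag{2.4}$$

where the second inequality applies to restrictions to $T$ of real functions in $L_2(\mathbb R^d)$.

**Lemma 2.1.** *For every sequence $c=c_n>0$ the following hold.*

1. *We have $\omega\lesssim1$ and $\omega^2\le n^{o(1)}/(n(c\wedge1)^d)$. Condition (2.2) holds if $nc^d$ exceeds a positive power of $n$.*
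2. *We have $\tau^2\ge v(t)/t$.*
3. *If $c\le1$ and $\int e^{\delta|\lambda|}f(\lambda)\,d\lambda<\infty$ for some $\delta>0$, then $\tau^2\lesssim(\log n)^d/t$.*

*Proof.* The bound $\omega\lesssim1$ follows from (2.4) with $l=0$. Compare a smooth function $g$ with its Taylor polynomial on a subcube of side $r\le1$, and use the equivalence of norms on polynomials of fixed degree. This gives

$$\|g\|_\infty\le C_l\big(r^{-d/2}\|g\|_2+r^l\|D^lg\|_\infty\big).$$

For $g\in\mathbb B$ take $r=(c\wedge1)n^{-1/l}$. Since $l$ is arbitrary, we obtain the second bound on $\omega$. The modulus of continuity in (2.2) follows from (2.4) with $l=1$.

For the second assertion fix $x_0\in T$ and take $\phi(\lambda)=e^{-i\lambda\cdot x_0/c}/(1+tf(\lambda))$ in (2.3). By Plancherel's identity,

$$\|g\|_{\mathbb H}^2+n\|g\|_2^2\le\int\frac{f+tf^2}{(1+tf)^2}=\frac{v(t)}t=g(x_0).$$

Hence $\sigma^2(x_0)\ge v(t)/t$ by (2.1).

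Finally, divide $T$ into $O(c^{-d})$ cubes of diameter at most $\delta c/4$. On each cube replace $W^c$ by its mean square Taylor polynomial of degree less than $l=\lceil\log n\rceil$. The remainder has variance at most

$$\int\Big(\frac{(\delta|\lambda|/4)^l}{l!}\Big)^2f(\lambda)\,d\lambda\le4^{-l}\int e^{\delta|\lambda|}f(\lambda)\,d\lambda\lesssim\frac1n .$$

The piecewise polynomials form a space of dimension $J\lesssim(l/c)^d$. The smallest expected squared $L_2$-distance of $W^c$ to a $J$-dimensional space is $\sum_{j>J}\kappa_j$. Therefore $n\tau^2\le J+n\sum_{j>J}\kappa_j\lesssim J$. □

We call $f$ *regular* if it is bounded away from zero on bounded sets and, outside some ball,

- $f$ is infinitely differentiable and decreases faster than every power of $|\lambda|$;
- each partial derivative of $\log f$ of positive order is bounded by a polynomial.

This requires neither monotonicity nor an exponential moment. We call the scaling *moderate* if, for some $\eta>0$ and all large $n$,

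$$n^{-1/d+\eta}\le c\le n^{-\eta}.\tag{2.5}$$

In the rest of this subsection $f$ is regular and $c$ is moderate.

For every $\epsilon\in(0,1]$ we have $v(t)\le t^\epsilon\int f^\epsilon$, and for large $t$ we have $tf(\lambda)\le1$ whenever $|\lambda|\ge t^\epsilon$. Thus, as $t\to\infty$,

$$1\lesssim v(t)\le t^{o(1)},\qquad b_\alpha(t)\ge t^{-o(1)}.\tag{2.6}$$

Fix $j_0\ge2$ such that the exceptional ball lies in $\{|\lambda|<2^{j_0-2}\}$. Choose a smooth even function $\psi$ with values in $[0,1]$, equal to one for $|\lambda|\le2^{j_0-1}$ and to zero for $|\lambda|\ge2^{j_0}$. Put

$$q_t=\frac{1-\psi}{1+tf},$$

and let $G$ be the convolution kernel of $(1-q_t)(cD)$. We claim that

$$\int|G|\le n^{o(1)},\qquad\int_{|x|\ge\sqrt c}|G|=O(n^{-\infty}).\tag{2.7}$$

Indeed, $1-q_t=\psi+(1-\psi)\Psi(\log t+\log f)$ for the logistic function $\Psi$. This function and each of its derivatives are $O(e^{\epsilon y})$ on $\mathbb R$, for every $\epsilon\in(0,1]$. By regularity, each derivative of $1-q_t$ is therefore bounded by a multiple of $t^\epsilon(1+|\lambda|)^{-l}$, for all $\epsilon$ and $l$. Integration by parts gives $|G(x)|\le C_{\epsilon,l}\,n^\epsilon c^{-d}(1+|x|/c)^{-l}$, which implies (2.7). The kernel of $\psi(cD)$ satisfies (2.7) as well.

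Let $T_r$ be the set of points at distance at least $r$ from the complement of $T$.

**Lemma 2.2.** *We have $\tau^2\asymp v(t)/t$.*

*Proof.* Only the upper bound remains to be shown. Let $\|g\|_{\mathbb H}^2+n\|g\|_2^2\le1$, and extend $g$ to a bounded function on $\mathbb R^d$ by (2.3), with $\int|\phi|^2f\le1$. For $x\in T_{\sqrt c}$,

$$|g(x)-G*g(x)|^2\le\int q_t^2f\le\frac{v(t)}t,\qquad|G*g(x)|\le\Big(\frac1n\int G^2\Big)^{1/2}+O(n^{-\infty}).$$

Here $n^{-1}\int G^2=t^{-1}\int(1-q_t)^2\lesssim v(t)/t$. Thus $\sigma^2\lesssim v(t)/t$ on $T_{\sqrt c}$. By Lemma 2.1, the rest of $T$ contributes at most $\sqrt c\,n^{o(1)}/t=o(1/t)$ to $\int\sigma^2$. □

In the next two lemmas $w=w_n$ denotes a function on $\mathbb R^d$ with

$$\operatorname{supp}w\subset[-2,3]^d,\qquad\|w\|_{C^\alpha(\mathbb R^d)}\lesssim1.\tag{2.8}$$

By Whitney's theorem, functions in a fixed ball of $C^\alpha(T)$ have such extensions. Write

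$$w_H=w-\psi(cD)w,\qquad Rw=q_t(cD)w_H .$$

The kernel of $\psi(cD)$ integrates to one and its other moments vanish. Taylor's formula thus gives $|w_H|\lesssim c^\alpha$ on $\mathbb R^d$, as in Lemma 2.2 of [13]. The function $Rw$ plays the role of the bias.

**Lemma 2.3.** *If $w$ satisfies (2.8), then there is an admissible pair with $\|g_0\|_{\mathbb H}^2\lesssim c^{-d}$ and*

$$\|u\|_\infty+\|w-w^*\|_\infty\le n^{o(1)}c^\alpha,\qquad\|w-w^*-u\|_2+\|u-Rw\|_2=o\big(c^\alpha b_\alpha(t)\big).$$

*Proof.* Let $w_1=1_{T_{\sqrt c}}w_H$ and $u_1=q_t(cD)w_1=w_1-G*w_1$. By (2.7), $|u_1|\le n^{o(1)}c^\alpha$ and $\int_{\mathbb R^d\setminus T}|u_1|=O(n^{-\infty})$. Also $\int_{\mathbb R^d}u_1=0$, because $q_t(0)=0$. Hence $\int_Tu_1=O(n^{-\infty})$. On $T$ we define

$$u=u_1-\int_Tu_1,\qquad g_0=\psi(cD)(w+w_1).$$

The bound on $g_0$ follows from (2.4), since $f$ is bounded below on the support of $\psi$.

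Convolution with $n$ times the covariance function of $W^c$ is the operator $tf(cD)$. The covariance function is bounded and $tfq_t=1-\psi-q_t$. So, uniformly on $T$,

$$nKu=w_1-\psi(cD)w_1-u_1+O(n^{-\infty}).$$

Consequently $w-w^*=w_H-w_1+u+O(n^{-\infty})$, which proves the uniform bounds.

On $T_{2\sqrt c}$ we have $w_H=w_1$, and $u=Rw+O(n^{-\infty})$ by (2.7). The remainder of $T$ has volume $O(\sqrt c)$, and there all these functions are bounded by $n^{o(1)}c^\alpha$. The two $L_2$-norms are therefore at most $n^{o(1)}c^{\alpha+1/4}$, which is $o(c^\alpha b_\alpha(t))$ by (2.5) and (2.6). □

**Lemma 2.4.** *If $w$ satisfies (2.8), then $\|Rw\|_2\lesssim c^\alpha b_\alpha(t)$. Conversely, for every $L>0$ there is a $w$ satisfying (2.8) with*

$$\|w\|_{C^\alpha(T)}\le L,\qquad\|w\|_\infty\lesssim c^\alpha,\qquad\|Rw\|_2+1/t\gtrsim c^\alpha b_\alpha(t).$$

*Proof.* Set $a_j=(2^j/c)^{2\alpha}\int_{c\lambda\in A_j}|\hat w(\lambda)|^2\,d\lambda$. Plancherel's identity gives $\|Rw\|_2^2\lesssim c^{2\alpha}\sum_j\beta_j(t)^2a_j$. Functions satisfying (2.8) are bounded in the Besov space $B^\alpha_{2,\infty}(\mathbb R^d)$, so $\sup_ja_j\lesssim1$. For integer $\alpha$ they are bounded in the Sobolev space $H^\alpha(\mathbb R^d)$, so $\sum_ja_j\lesssim1$. This proves the first assertion.

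For $j<j_0$ we have $\beta_j(t)\lesssim1/t$. Hence there is a finite set $I$ of integers $j\ge j_0$ of the same parity, with a single element if $\alpha\in\mathbb N$, such that

$$\Big(\sum_{j\in I}\beta_j(t)^2\Big)^{1/2}+\frac1t\gtrsim b_\alpha(t).$$

Let $\lambda_j$ minimize $f$ over $A_j$. Take a smooth $\chi$ supported in $[-2,3]^d$ and equal to one on $[-1,2]^d$, and put

$$w(x)=\delta\chi(x)\sum_{j\in I}(c2^{-j})^\alpha\cos(\lambda_j\cdot x/c).$$

The sum has bounded $C^\alpha$-norm. For one term this is immediate. For noninteger $\alpha$ it is the usual estimate for a Weierstrass series: an increment over a distance $r$ is bounded by splitting the sum at $2^j/c\approx1/r$. Thus $\|w\|_{C^\alpha(T)}\le L$ for a small fixed $\delta>0$.

By (2.7) the cutoff has a negligible effect on $T$, and there

$$Rw(x)=\delta c^\alpha\sum_{j\in I}\beta_j(t)\cos(\lambda_j\cdot x/c)+O(n^{-\infty}).$$

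For $i<j$ in $I$ we have $|\lambda_j\pm\lambda_i|\ge2^{j-1}$. So for $i\le j$ the inner product of the $i$th and $j$th cosines is $\frac12 1_{i=j}+O(c2^{-j})$. These errors sum to $O(c)$, and hence the smallest eigenvalue of the Gram matrix is eventually at least $1/4$. □

### 2.2. Multiply integrated Brownian motion

Let $d=1$, let $k\ge0$ be an integer, and put $m=k+1$. The prior of [13] is

$$V^{c,a}_x=(I_{0+}^kB)_{x/c}+\frac1{\sqrt a}\sum_{i=0}^kZ_i\frac{x^i}{i!},$$

where $I_{0+}^k$ is $k$-fold integration from zero, $B$ is a Brownian motion, and the $Z_i$ are standard normal, all independent. We reparametrize the scaling by the number $N>0$ with $c^{2k+1}=nN^{-2m}$. By the proof of Theorem 2.6 of [13], the RKHS is the Sobolev space $H^m[0,1]$, with

$$\|g\|_{\mathbb H}^2=nN^{-2m}\|g^{(m)}\|_2^2+a\sum_{i=0}^kg^{(i)}(0)^2 .$$

**Lemma 2.5.** *Uniformly in $a$ we have $\omega^2\lesssim(N\vee1)/n$, and $\tau^2\asymp N/n$ if $N\ge2$. Condition (2.2) holds if $N\le n^{1-\eta}$ for some $\eta>0$.*

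*Proof.* Functions $g\in\mathbb B$ satisfy $\|g\|_2\le n^{-1/2}$ and $\|g^{(m)}\|_2\le N^mn^{-1/2}$. Taylor's formula gives $\|g\|_\infty\lesssim r^{-1/2}\|g\|_2+r^{m-1/2}\|g^{(m)}\|_2$ for $r\le1$, and we take $r=1/(N\vee1)$. The modulus of continuity follows from the embedding $H^m\subset C^{1/2}$.

For the lower bound let $\phi$ be smooth and supported in $(-1,1)$, with $\phi(0)=1$. Inserting a multiple of $\phi(N(\cdot-x))$ in (2.1) gives $\sigma^2(x)\gtrsim N/n$ for $x\ge1/2$. □

Suppose that $g$ is smooth, vanishes near $0$, and satisfies $g^{(j)}(1)=0$ for $m\le j<2m$. Integrating by parts $m$ times in the inner product of $\mathbb H$ shows that

$$g=nKu\quad\text{for}\quad u=(-1)^mN^{-2m}g^{(2m)},\qquad\text{and}\quad\int_0^1u=0.\tag{2.9}$$

**Lemma 2.6.** *Let $\alpha\le m+1/2$, $\|w\|_{C^\alpha}\lesssim1$ and $N\ge4$. There is an admissible pair with*

$$\|w-w^*\|_\infty+\|u\|_2\lesssim N^{-\alpha},\qquad\|u\|_\infty\lesssim N^{-(\alpha\wedge m)},\qquad\|g_0\|_{\mathbb H}^2\lesssim nN^{-2\alpha}+aN^{2(k-\alpha)_+}.$$

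*Proof.* Extend $w$ to $\mathbb R$ and convolve it with a smooth, compactly supported kernel of order greater than $\alpha$ and bandwidth $1/N$. The result $w_N$ satisfies $\|w-w_N\|_\infty\lesssim N^{-\alpha}$ and $\|w_N^{(i)}\|_\infty\lesssim N^{(i-\alpha)_+}$.

Take a smooth $\chi$ that vanishes near $0$ and $1$, equals one on $[1/N,1-1/N]$, and satisfies $|\chi^{(i)}|\lesssim N^i$. Let $g=I_{0+}^m(\chi w_N^{(m)})$, define $u$ by (2.9), and put $g_0=w_N-g$. Then $w^*=w_N$.

Since $\alpha\le2m$, we have $|u|\lesssim N^{-\alpha}$ on $[1/N,1-1/N]$, and $g_0^{(m)}$ vanishes there. On the two remaining intervals, Leibniz' rule shows that $|u|$ and $N^{-m}|g_0^{(m)}|$ are $O(N^{-(\alpha\wedge m)})$. These intervals contribute $O(N^{-(\alpha\wedge m)-1/2})=O(N^{-\alpha})$ to the $L_2$-norms. Finally, $|g_0^{(i)}(0)|=|w_N^{(i)}(0)|\lesssim N^{(k-\alpha)_+}$ for $i\le k$. □

The next lemma identifies a boundary contribution of order $N^{-m-1/2}$ that cannot be avoided.

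**Lemma 2.7.** *Let $w$ be a fixed smooth function that vanishes near $0$ and equals $\gamma(1-x)^m/m!$ near $1$, with $\gamma\ne0$. As $N\to\infty$ there are admissible pairs with $g_0=0$ such that, uniformly in $a$,*

$$\|u\|_\infty\lesssim N^{-m},\qquad\|u\|_2\asymp N^{-m-1/2},\qquad\|p_w-p_{w^*}-u\|_\infty\lesssim N^{-m-1}.$$

*Proof.* The roots of $(-1)^mz^{2m}+p_w(1)$ are simple, symmetric about zero, and off the imaginary axis. Exactly $m$ of them have negative real part. Since the corresponding Vandermonde matrix is invertible, there is a unique exponentially decreasing solution on $[0,\infty)$ of

$$(-1)^m\phi^{(2m)}+p_w(1)\phi=0,\qquad\phi^{(m)}(0)=-\gamma,\qquad\phi^{(j)}(0)=0\quad(m<j<2m).$$

It is real and nonzero. Let $\Delta(x)=N^{-m}\chi(x)\phi(N(1-x))$, for a fixed smooth $\chi$ that vanishes near $0$ and equals one near $1$. Then (2.9) applies to $w^*=w+\Delta$, and gives

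$$u=-p_w(1)\Delta+O(N^{-2m}).$$

We have $\|\Delta\|_\infty\lesssim N^{-m}$, $\|\Delta\|_2\asymp N^{-m-1/2}$ and $\int|\Delta|\lesssim N^{-m-1}$. Also $(1-x)|\Delta(x)|\lesssim N^{-m-1}$. Therefore, uniformly,

$$p_w-p_{w^*}=-p_w\Delta+O(N^{-m-1})=-p_w(1)\Delta+O(N^{-m-1}).$$

The assertions follow because $2m\ge m+1$. □

## 3. Posterior contraction rates

We observe a random sample $X=(X_1,\dots,X_n)$ from a density $p_0$ on $T$. The prior $\Pi_n$ is the law of $p_W$. Fix $L>0$ and let

$$\mathcal P^\alpha=\{p_w:\|w\|_{C^\alpha(T)}\le L\}.$$

We call $\varepsilon_n$ an *upper rate* over $\mathcal P^\alpha$ if, for some $M<\infty$,

$$\sup_{p_0\in\mathcal P^\alpha}\mathbb E_0\Pi_n\big(h(p,p_0)>M\varepsilon_n\mid X\big)\to0,$$

and a *lower rate* if, for some $\delta>0$,

$$\inf_{p_0\in\mathcal P^\alpha}\mathbb E_0\Pi_n\big(h(p,p_0)\le\delta\varepsilon_n\mid X\big)\to0.$$

Every lower rate is eventually bounded by a multiple of every upper rate. A sequence that is both is called the *exact rate*.

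### 3.1. General bounds

In this subsection $W$ is any Gaussian element as at the start of Section 2. Both $W$ and $p_0$ may depend on $n$, so the conclusions are uniform over classes of densities. We write $P_wg=\int gp_w$ and $P_0g=\int gp_0$, and $\mathbb P_n$ is the empirical measure.

**Proposition 3.1.** *Assume (2.2) and $\|\log p_0\|_\infty\le B$. Let $(g_0,u)$ be an admissible pair, put $\zeta=p_0-p_{w^*}-u$, and suppose that $\|u\|_\infty+\|\zeta\|_\infty\to0$. If $n\varepsilon_n^2\to\infty$ and*

$$\varepsilon_n^2\ge\tau^2+\|\zeta\|_2^2+\|g_0\|_{\mathbb H}^2/n,$$

*then $\mathbb E_0\Pi_n(h(p,p_{w^*})>M\varepsilon_n\mid X)\to0$, for a constant $M$ that depends only on $B$.*

*Proof.* Replacing $W$ by $W-\int_TW$ leaves the prior and the set $\mathbb B$ unchanged. It compresses $K$ to the functions of mean zero, and hence does not increase the eigenvalues or $\tau$. Centering $g_0$ does not increase its RKHS norm, and since $\int u=0$, the center $w^*$ changes only by a constant. We may therefore assume that $\int e_j=0$ for all $j$. Constants $C$ below depend only on $B$.

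Let $J$ be the number of indices with $n\kappa_j\ge1$, so that $J\le2n\tau^2$. With $y_j=(\mathbb P_n-P_0)e_j$, define

$$\xi=\sum_{j\le J}y_je_j,\qquad r=\sum_{j>J}\kappa_jy_je_j,\qquad S=\|\xi\|_2^2+n\|r\|_{\mathbb H}^2=\sum_j(1\wedge n\kappa_j)y_j^2 .$$

*Step 1: the empirical terms.* The variable $S$ is the squared norm of the average of $n$ independent copies of the centered vector

$$Y=\big((1\wedge n\kappa_j)^{1/2}(e_j(X_1)-P_0e_j)\big)_j\in\ell_2 .$$

Since $1\wedge n\kappa_j\le2ns_j$, we have $\|Y\|^2\le8n\omega^2\le 8n$ and $\mathbb E_0\|Y\|^2\le2e^Bn\tau^2$. The covariance operator $\Sigma$ of $Y$ has norm at most $e^B$. Thus

$$\mathbb E_0S\le2e^B\tau^2,\qquad\operatorname{var}S\le n^{-3}\mathbb E_0\|Y\|^4+2n^{-2}\operatorname{tr}\Sigma^2\le C\tau^2/n .$$

By Chebyshev's inequality, $S\le C\varepsilon_n^2$ with probability tending to one.

Next, $\xi(x)=(\mathbb P_n-P_0)H(x,\cdot)$ for $H(x,y)=\sum_{j\le J}e_j(x)e_j(y)$. Both $|H(x,y)|$ and $\int H(x,y)^2\,dy$ are at most $2n\omega^2$. For fixed $\delta>0$, Bernstein's inequality gives $\Pr(|\xi(x)|>\delta)\le2\exp(-c_\delta/\omega^2)$ for some $c_\delta>0$. Moreover $H(\cdot,y)/(2n)\in\mathbb B$, so (2.2) gives $|\xi(x)-\xi(x')|\le4n^{1+1/\eta}|x-x'|^{1/2}$. A union bound over a grid of polynomial size shows that $\|\xi\|_\infty\to0$ in probability.

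From now on we fix data with $S\le C\varepsilon_n^2$ and $\|\xi+\zeta\|_\infty\le e^{-B}/4$. We also take $n$ so large that $e^{-B}/2\le p_{w^*}\le2e^B$.

*Step 2: the form of the posterior.* The functional

$$\Lambda(g)=\log P_{w^*}e^g-P_{w^*}g$$

is convex. It equals $\int p_{w^*}\log(p_{w^*}/p_{w^*+g})$, and so $\Lambda(g)\ge h^2(p_{w^*+g},p_{w^*})$. By the Cameron–Martin formula, the posterior law of $g=w-w^*$ has a density relative to the law of $W$ that is proportional to

$$\exp\big(-n\Lambda(g)+n(\mathbb P_n-P_{w^*})g-n\langle u,g\rangle-\langle g_0,g\rangle_{\mathbb H}\big).$$

Here inner products in $\mathbb H$ with $g$ are understood as Wiener integrals. Almost surely $(\mathbb P_n-P_0)g=\langle\xi,g\rangle+\langle r,g\rangle_{\mathbb H}$. The density is thus proportional to $e^{-F}$, where

$$F=n\Lambda(g)-n\langle\xi+\zeta,g\rangle-\langle z,g\rangle_{\mathbb H},\qquad z=nr-g_0,\qquad\|z\|_{\mathbb H}^2\le Cn\varepsilon_n^2 .$$

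Let $\mathbb L$ be the span of $e_1,\dots,e_J$ and $z$. Decompose $W=W_1+W_2$ into independent Gaussian elements whose RKHSs are $\mathbb L$ and its orthogonal complement in $\mathbb H$, and write $g=g_1+g_2$ accordingly. The Wiener integral in $F$ is the ordinary inner product $\langle z,g_1\rangle_{\mathbb H}$. So $F=F(g_1,g_2)$ is a continuous convex function on $\mathbb L\times C(T)$.

The function $\tilde p=p_{w^*}+2(\xi+\zeta)$ is a probability density. By Jensen's inequality, $\int g\tilde p\le\log P_{w^*}e^g+\int\tilde p\log(\tilde p/p_{w^*})$. Bounding the last term by the chi-square divergence gives

$$2\langle\xi+\zeta,g\rangle\le\Lambda(g)+4\int\frac{(\xi+\zeta)^2}{p_{w^*}}\le\Lambda(g)+C\varepsilon_n^2 .$$

Since $\frac38\|g_1\|_{\mathbb H}^2-\frac12\langle z,g_1\rangle_{\mathbb H}\ge-\frac16\|z\|_{\mathbb H}^2$, we obtain

$$\tfrac12F(g_1,g_2)+\tfrac38\|g_1\|_{\mathbb H}^2\ge\tfrac14n\Lambda(g)-Cn\varepsilon_n^2.\tag{3.1}$$

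*Step 3: dilation.* Let $W_2'$ be an independent copy of $W_2$. We change variables in $\mathbb L$ and use that $(W_2+\sqrt3W_2')/2$ has the law of $W_2$. By convexity of $F$ and Jensen's inequality,

$$\begin{aligned}\mathbb Ee^{-F(W_1,W_2)}&=2^{-\dim\mathbb L}\,\mathbb E\exp\Big(\tfrac38\|W_1\|_{\mathbb H}^2-F\big(\tfrac12W_1,\tfrac12(W_2+\sqrt3W_2')\big)\Big)\\&\ge2^{-J-1}\,\mathbb E\exp\Big(\tfrac38\|W_1\|_{\mathbb H}^2-\tfrac12F(W_1,W_2)\Big)\,\exp\Big(-\tfrac12\mathbb EF(0,\sqrt3W_2)\Big).\end{aligned}$$

We have $\operatorname{var}W_2(x)\le\sum_{j>J}\kappa_je_j(x)^2\le2\sigma^2(x)\le2$. Therefore

$$\mathbb EF(0,\sqrt3W_2)=n\,\mathbb E\log P_{w^*}e^{\sqrt3W_2}\le n\log P_{w^*}e^{3\sigma^2}\le Cn\tau^2 .$$

Dividing by $\mathbb Ee^{-F}$, we see that the posterior expectation of the exponential of the left side of (3.1) is at most $e^{Cn\varepsilon_n^2}$. Hence

$$\int\exp\big(\tfrac14nh^2(p,p_{w^*})\big)\,d\Pi_n(p\mid X)\le e^{Cn\varepsilon_n^2},$$

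and Markov's inequality completes the proof. □

The next result shows that the term $\tau$ is always present. Its proof is a localized Cramér–Rao argument.

**Proposition 3.2.** *Suppose that $\omega\le B$, $\|\log p_0\|_\infty\le B$ and $n\tau^2\to\infty$. There are $\delta,C>0$ depending only on $B$ such that, for large $n$ and all data,*

$$\Pi_n\big(h(p,p_0)\le\delta\tau\mid X\big)\le\frac C{n\tau^2}.$$

*The same bound holds for the prior based on $W+W'$, for any continuous process $W'$ independent of $W$.*

*Proof.* Choose a finite $J$ with $\sum_{j\le J}s_j\ge\tau^2/2$, and condition on $W'$ and on the $Z_j$ with $j>J$. Then $w=\tilde w+g_\theta$, where $\tilde w$ is fixed and $g_\theta=\sum_{j\le J}\theta_js_je_j$. The conditional posterior density of $\theta\in\mathbb R^J$ is $e^{-U}$, where

$$U(\theta)=n\log\int e^w-n\mathbb P_nw+\frac12\sum_{j\le J}\frac{s_j^2}{\kappa_j}\theta_j^2+\text{const}.$$

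It suffices to prove the bound for this law, whose expectation we denote by $\mathsf E$.

Let $\rho(\theta)=h(p_w,p_0)$, and consider the region $\rho\le2\delta\tau$, where $\delta\le1$. For $\phi\ge0$ we have $P_w\phi\le2e^B\int\phi+2\rho^2\|\phi\|_\infty$. Since $ns_j\le1$ and $s_j\le\kappa_j$, the Laplacian of $U$ in this region satisfies

$$\Delta U\le P_w\sigma^2+\tau^2\le C\tau^2 .$$

For $|a|\le1$ we have $\|g_a\|_2\le1/n$ and $\|g_a\|_\infty^2\le\omega^2/n$, and hence $P_wg_a^2\le C\tau^2/n$. The derivative of $\sqrt{p_w}$ in the direction $a$ is $\frac12\sqrt{p_w}(g_a-P_wg_a)$. It follows that $|\nabla\rho|\le C\tau/\sqrt n$ almost everywhere in the region.

Define a vector field by $V_j(\theta)=\langle\sqrt{p_w}-\sqrt{p_0},e_j\rangle$ for $j\le J$. By Bessel's inequality, $|V|\le\rho$. With $\sigma_J^2=\sum_{j\le J}s_je_j^2$ and $a_j=\langle\sqrt{p_w},e_j\rangle$, we find in the same region

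$$2\operatorname{div}V=\int\sqrt{p_w}\,\sigma_J^2-P_wg_a\ge\tfrac12e^{-B/2}\tau^2-\rho\,\omega\tau-\frac{C\tau}{\sqrt n}\ge\tfrac14e^{-B/2}\tau^2,$$

if $\delta$ is small and $n$ is large.

Let $\chi=1\wedge(2-\rho/(\delta\tau))_+$ and $\pi=\mathsf E\chi^2$. Then $|\nabla\chi|\le C/(\delta\sqrt n)$. The density $e^{-U}$ has Gaussian tails and $\nabla U$ grows at most linearly, so we may integrate by parts. First, the identity $\mathsf E\chi^2|\nabla U|^2=\mathsf E\chi^2\Delta U+2\mathsf E\chi\nabla\chi\cdot\nabla U$ implies

$$\mathsf E\chi^2|\nabla U|^2\le2\mathsf E\chi^2\Delta U+4\mathsf E|\nabla\chi|^2\le C\tau^2\pi+\frac C{\delta^2n}.$$

Second, by the Cauchy–Schwarz inequality,

$$\tfrac18e^{-B/2}\tau^2\pi\le\mathsf E\chi^2\operatorname{div}V=\mathsf E\,\chi V\cdot(\chi\nabla U-2\nabla\chi)\le C\delta\tau^2\pi+C\tau\sqrt{\pi/n}.$$

For small $\delta$ the first term on the right is absorbed by the left side, and $\pi\le C/(n\tau^2)$ follows. Since $\chi=1$ where $\rho\le\delta\tau$, this is the assertion. □

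A further source of lower bounds is an oscillation to which the prior gives too little variance. Fix an integer $m\ge1$ and a nonzero smooth $\chi$ supported in the interior of $T$, and put

$$u_\nu(x)=\delta\nu^{-\alpha-m}\frac{\partial^m}{\partial x_1^m}\big(\chi(x)\cos\nu x_1\big).$$

Then $\int u_\nu=0$, and the derivatives of order $l$ of $\log(1+u_\nu)$ are $O(\delta\nu^{l-\alpha})$. We fix $\delta>0$ so small that $1+u_\nu\in\mathcal P^\alpha$ for all large $\nu$.

**Lemma 3.3.** *There is a constant $\delta_1>0$ with the following property. If (2.2) holds, $\nu\to\infty$, $n\nu^{-2\alpha}\to\infty$ and*

$$\tau^2+n\langle u_\nu,Ku_\nu\rangle\le\delta_1\nu^{-2\alpha},$$

*then $\nu^{-\alpha}$ is a lower rate over $\mathcal P^\alpha$.*

*Proof.* Apply Proposition 3.1 with $p_0=1+u_\nu$, $u=u_\nu$ and $g_0=-nKu_\nu$. Then $w^*=0$, $\zeta=0$ and $\|g_0\|_{\mathbb H}^2/n=n\langle u_\nu,Ku_\nu\rangle$. The posterior concentrates within distance $M\sqrt{\delta_1}\,\nu^{-\alpha}$ of the uniform density, whereas $h(p_0,1)\asymp\nu^{-\alpha}$. □

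### 3.2. Smooth stationary priors

In this subsection the prior is based on the process $W^{c_n}$ of Section 2.1. We first dispose of extreme scalings. We shall use $u_\nu$ with $m=1$. With $\mathbf i=(1,0,\dots,0)$ and for every $l$, it satisfies

$$\langle u_\nu,Ku_\nu\rangle=\int|\hat u_\nu(\lambda/c)|^2f(\lambda)\,d\lambda,\qquad|\hat u_\nu(\lambda)|\le C_l\big(1+\operatorname{dist}(\lambda,\{\pm\nu\mathbf i\})\big)^{-l}.\tag{3.2}$$

**Lemma 3.4.** *Let $f$ have finite moments of all orders. For every $\alpha>0$ there is an $\eta>0$ such that $n^{-\alpha/(4\alpha+2d)}$ is a lower rate over $\mathcal P^\alpha$ along any subsequence on which (2.5) fails for this $\eta$.*

*Proof.* If $c<n^{-1/d+\eta}$, then Lemma 2.1 gives $\omega\lesssim1$ and $\tau^2\ge\int f/(1+tf)\gtrsim n^{-d\eta}$. By Proposition 3.2, $n^{-d\eta/2}$ is a lower rate.

If $c>n^{-\eta}$, then (2.2) holds and $\tau^2\le n^{-1+d\eta+o(1)}$. Take $\nu=n^{2\eta}$. Splitting the integral in (3.2) at $|\lambda|=c\nu/2\ge n^\eta/2$ shows that it is $O(n^{-\infty})$. For small $\eta$, Lemma 3.3 gives the lower rate $n^{-2\alpha\eta}$. Both lower rates exceed the stated one if $\eta$ is small enough. □

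We can now prove the main result.

**Theorem 3.5.** *Let $f$ be regular, let $c_n$ be moderate, and put $t_n=(2\pi c_n)^dn$. For every $\alpha>0$ the exact rate over $\mathcal P^\alpha$ is*

$$\varepsilon_n=c_n^\alpha\,b_\alpha(t_n)+\sqrt{v(t_n)/t_n}.$$

*Proof.* Write $\beta=c^\alpha b_\alpha(t)$. By Lemmas 2.1 and 2.2, condition (2.2) holds, $\varepsilon_n\asymp\beta+\tau$, and $n\tau^2\gtrsim c^{-d}\to\infty$.

Let $p_0=p_w\in\mathcal P^\alpha$, extend $w$ as in (2.8), and take the pair of Lemma 2.3. Then $\|g_0\|_{\mathbb H}^2/n\lesssim\tau^2$, and $\|u\|_2+\|w-w^*\|_2\lesssim\beta$ by Lemma 2.4. On uniformly bounded sets the map $w\mapsto p_w$ is Lipschitz for both the $L_2$-norm and the uniform norm, and $h$ is equivalent to the $L_2$-distance between the densities. Hence

$$\|u\|_\infty+\|\zeta\|_\infty\to0,\qquad\|\zeta\|_2+h(p_0,p_{w^*})\lesssim\beta .$$

Proposition 3.1 shows that $\varepsilon_n$ is an upper rate.

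Let $C_1$ be a large constant. For those $n$ with $\beta\le C_1\tau$, the lower bound follows from Proposition 3.2. For the other $n$, take $w$ from the second part of Lemma 2.4 and the corresponding pair from Lemma 2.3. Now $w$ and $w^*$ are both uniformly bounded by $n^{o(1)}c^\alpha$. The expansion $p_g=1+g-\int_Tg+O(\|g\|_\infty^2)$ and $\int u=0$ give

$$\|\zeta\|_2\le\|w-w^*-u\|_2+n^{o(1)}c^{2\alpha}=o(\beta).$$

Since $1/t=o(\tau)=o(\beta)$, we get

$$h(p_w,p_{w^*})\asymp\|u+\zeta\|_2=\|Rw\|_2+o(\beta)\gtrsim\beta,$$

with constants that do not depend on $C_1$. By Proposition 3.1, under $p_0=p_w$ the posterior concentrates within distance $C\tau+o(\beta)\le(C/C_1+o(1))\beta$ of $p_{w^*}$. For large $C_1$ this is less than half of $h(p_w,p_{w^*})$. □

**Theorem 3.6.** *For regular $f$ the following are equivalent.*

1. *For every $\alpha>0$ there are scalings $c_n>0$ for which $n^{-\alpha/(2\alpha+d)}$ is an upper rate over $\mathcal P^\alpha$.*
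2. *Condition (1.2) holds for every $\gamma>0$.*

*Proof.* Assume the second statement and take $\gamma=\frac12\wedge\frac d{2\alpha}$. For $\lambda\in A_j$ and $0<y\le1$, apply (1.2) with $s=(1+tf(\lambda))/y$. This gives

$$v(t)\le\int(1\wedge tf)=\int_0^1\operatorname{vol}\{f\ge y/t\}\,dy\lesssim2^{jd}\big(1+tf(\lambda)\big)^\gamma .$$

Take the infimum over $\lambda\in A_j$ and write $N=v(t)^{1/d}$. We find $\beta_j(t)\lesssim2^{-j\alpha}\big(1\wedge(2^j/N)^{2\alpha}\big)$, and summing the geometric series yields

$$b_\alpha(t)\lesssim v(t)^{-\alpha/d}.\tag{3.3}$$

The function $v(t)/t=\int f/(1+tf)$ decreases continuously to zero. For large $n$ we can thus choose $t_n$ with $v(t_n)/t_n=n^{-2\alpha/(2\alpha+d)}$. By (2.6), $t_n=n^{2\alpha/(2\alpha+d)+o(1)}$, so $c_n=(t_n/n)^{1/d}/(2\pi)$ is moderate. By (3.3),

$$c_n^\alpha b_\alpha(t_n)\lesssim\Big(\frac{t_n}{nv(t_n)}\Big)^{\alpha/d}=n^{-\alpha/(2\alpha+d)},$$

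and Theorem 3.5 gives the first statement.

Conversely, assume the first statement and fix $\alpha\ge d$. By Lemma 3.4 the scalings are moderate. By Theorem 3.5 there is a constant $C$ such that, for all large $n$,

$$(t_n/n)^{\alpha/d}b_\alpha(t_n)+\sqrt{v(t_n)/t_n}\le Cn^{-\alpha/(2\alpha+d)}.$$

Given a large $t$, let $n$ be the smallest integer with $Cn^{-\alpha/(2\alpha+d)}<\sqrt{v(t)/t}$. Then $t<t_n$ and $v(t)/t\asymp n^{-2\alpha/(2\alpha+d)}$. Because $\alpha\ge d$, the function $t^{\alpha/d}b_\alpha(t)$ is nondecreasing. Therefore $(t/n)^{\alpha/d}b_\alpha(t)\le Cn^{-\alpha/(2\alpha+d)}$, which is equivalent to (3.3).

For $|\lambda|\ge1$ we have $b_\alpha(t)\ge|\lambda|^{-\alpha}/(1+tf(\lambda))$. It follows that

$$\operatorname{vol}\{f\ge1/t\}\le2v(t)\lesssim|\lambda|^d\big(1+tf(\lambda)\big)^{d/\alpha}.$$

This was derived for large $t$, and extends to all $t>0$ because $v$ is increasing. Taking $t=s/f(\lambda)$ gives (1.2) with $\gamma=d/\alpha$, and $\alpha$ can be arbitrarily large. □

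As an example, let $f$ be regular with $-\log f(\lambda)\asymp|\lambda|^r$ at infinity, for some $r>0$. The level set in (1.2) lies in a ball of radius of order $(|\lambda|^r+\log s)^{1/r}$, so the condition holds. Here $v(t)\asymp(\log t)^{d/r}$ and $b_\alpha(t)\asymp(\log t)^{-\alpha/r}$. For moderate scalings the exact rate is

$$N_n^{-\alpha}+\sqrt{N_n^d/n},\qquad N_n=(\log n)^{1/r}/c_n .$$

Together with Lemma 3.4 this shows that the minimax rate is attained if and only if

$$c_n\asymp n^{-1/(2\alpha+d)}(\log n)^{1/r}.$$

For the squared exponential process $r=2$, and the scaling proposed in [13] is of this order only for $\alpha=3/2$.

Regular densities that violate (1.2) include $\exp(-\lambda_1^2-\lambda_2^4)$ on $\mathbb R^2$ and $\exp(-|\lambda|-\lambda^2\phi(\lambda))$ on $\mathbb R$. In the second example $\phi\ge0$ is smooth, even and periodic, and vanishes on an interval but not identically.

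We now drop regularity and return to the assumptions of [13]. As in Lemma 2.2 of that paper, the spectral density is required to be bounded below near the origin.

**Theorem 3.7.** *Suppose that $\int e^{\delta|\lambda|}f(\lambda)\,d\lambda<\infty$ for some $\delta>0$, and that $f$ is bounded away from zero near the origin. Let $\alpha>0$. If $c_n\to0$ and $nc_n^d$ exceeds a positive power of $n$, then*

$$c_n^\alpha+\sqrt{\frac{\log^dn}{nc_n^d}}$$

*is an upper rate over $\mathcal P^\alpha$. For $c_n=(\log^dn/n)^{1/(2\alpha+d)}$ this gives*

$$\varepsilon_n=\Big(\frac{\log^dn}n\Big)^{\alpha/(2\alpha+d)}.$$

*There is a positive $f$ satisfying these assumptions for which $\varepsilon_n$ is a lower rate, for every $\alpha>0$ and every sequence $c_n>0$.*

*Proof.* Let $\psi_0$ be smooth, even, equal to one near zero, and supported in a ball on which $f$ is bounded below. For $p_0=p_w$, with $w$ extended as in (2.8), take $u=0$ and $g_0=\psi_0(cD)w$. Then $\|\zeta\|_\infty\lesssim\|w-g_0\|_\infty\lesssim c^\alpha$, and $\|g_0\|_{\mathbb H}^2\lesssim c^{-d}$ by (2.4). The upper bound follows from Proposition 3.1 and Lemma 2.1.

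For the lower bound take

$$f(\lambda)=\exp\Big(-|\lambda|-\frac1{\big||\lambda|-1\big|}\Big),$$

with the value one on the unit sphere. By Lemma 3.4 we may assume that $c$ is moderate. Lemma 2.1 gives $\tau^2\ge v(t)/t\gtrsim\log^dn/(nc^d)$.

Put $\nu=1/c$ in (3.2). Within distance $\sqrt c$ of $\pm\mathbf i$ we have $f\le e^{-1/\sqrt c}$ almost everywhere. Elsewhere $\hat u_\nu(\lambda/c)=O(n^{-\infty})$. Hence $n\langle u_\nu,Ku_\nu\rangle=O(n^{-\infty})$.

If $\tau^2\le\frac12\delta_1c^{2\alpha}$, then $c^\alpha$ is a lower rate by Lemma 3.3. Otherwise $\tau\gtrsim c^\alpha$, and $\tau$ is a lower rate by Proposition 3.2. In both cases $c^\alpha+\tau$ is a lower rate, and $c^\alpha+\tau\gtrsim\varepsilon_n$. □

### 3.3. Integrated Brownian motion priors

Finally, let $d=1$ and let the prior be based on the process $V^{c_n,a_n}$ of Section 2.2.

**Theorem 3.8.** *Let $k\ge0$ be an integer.*

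1. *If $0<\alpha\le k+3/2$ and*
$$c_n=n^{\frac{\alpha-(k+1/2)}{(k+1/2)(2\alpha+1)}},\qquad0<a_n\le n^{\frac{1-2(k-\alpha)_+}{2\alpha+1}},$$
*then $n^{-\alpha/(2\alpha+1)}$ is the exact rate over $\mathcal P^\alpha$.*
2. *For every $\alpha>0$ and all sequences $c_n,a_n>0$, the sequence $n^{-(2k+3)/(4k+8)}$ is a lower rate over $\mathcal P^\alpha$.*

*Thus the minimax rate is attainable if and only if $\alpha\le k+3/2$.*

The formula for $c_n$ is that of [13]. The bound on $a_n$ is the one that results from Theorem 2.6 of [13]. It agrees with the bound in Theorem 3.2 there if $\alpha\le k$. For $\alpha>k$ it is more restrictive, but allows for instance $a_n=1$.

*Proof.* In the first case $N=n^{1/(2\alpha+1)}$. By Lemma 2.5, condition (2.2) holds and $\tau\asymp N^{-\alpha}$. For $p_0=p_w\in\mathcal P^\alpha$, the pair of Lemma 2.6 satisfies $\|u\|_\infty+\|\zeta\|_\infty\to0$ and

$$h(p_0,p_{w^*})+\|\zeta\|_2+\|g_0\|_{\mathbb H}/\sqrt n\lesssim N^{-\alpha}.$$

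Propositions 3.1 and 3.2 give the assertion.

For the second assertion put $N_0=n^{1/(2m+2)}$. The claimed rate is $N_0^{-m-1/2}=\sqrt{N_0/n}$. Let $\delta_0>0$ be a small constant. We distinguish three ranges of $N$.

Suppose that $N\ge\delta_0N_0$. By self-similarity, the prior process has the law of the process with $N=\delta_0N_0$ plus an independent multiple of integrated Brownian motion. Lemma 2.5 and the last statement of Proposition 3.2 give the lower rate $\sqrt{N_0/n}$.

Suppose that $\log n\le N<\delta_0N_0$. Take $w$ as in Lemma 2.7, multiplied by a constant so that $p_0=p_w\in\mathcal P^\alpha$. The pair of that lemma satisfies $h(p_0,p_{w^*})\asymp N^{-m-1/2}$. By Proposition 3.1 the posterior concentrates around $p_{w^*}$ within a multiple of

$$\sqrt{N/n}+N^{-m-1}\le\big(\delta_0^{m+1}+N^{-1/2}\big)N^{-m-1/2}.$$

For small $\delta_0$ it follows that $N^{-m-1/2}\ge N_0^{-m-1/2}$ is a lower rate.

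Suppose that $N<\log n$. Take $u_\nu$ with $\nu=(\log n)^2$ and $m=k+1$. Integrating by parts $m$ times,

$$n\langle u_\nu,Ku_\nu\rangle=n\sup_{\|g\|_{\mathbb H}\le1}\langle u_\nu,g\rangle^2\lesssim(N/\nu)^{2m}\nu^{-2\alpha}=o(\nu^{-2\alpha}).$$

Also $\tau^2\lesssim(\log n)/n$. Lemma 3.3 gives the lower rate $(\log n)^{-2\alpha}$, which is eventually larger than the claimed one. □
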